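\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}

\declaretheorem[name=Proposition]{proposition}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Example]{example}
\declaretheorem[name=Definition,style=definition]{definition}

\newcommand{\rf}{\mathcal{F}}
\newcommand{\hard}{\mathcal{H}}
\newcommand{\out}{\mathrm{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Multiclass Random Forests, Bipolar Argumentation and the
Threshold Degree of Plurality (Technical Report)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random forests can be explained by argumentation graphs with one layer each
for features, rules and classes. However, a forest selects the class with the
most votes, while these graphs resolve conflicts by absolute majority. We ask
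what it costs to reconcile the two rules. For $t$ trees with $\ell$ leaves
each, rewriting the forest requires size $\ell^{\Theta(t)}$ in the worst case,
already for three classes. So does every three-layer graph that leaves exactly
the ties undecided. If only the decisions have to be reproduced, the optimal
size for $k$ classes and $3\le k\le t\le\ell$ is $\ell^{\Theta(\Delta)}$, where
\[
\Delta=\kappa\log\kappa\cdot\log(2\tau/\kappa),\qquad
\tau=(t/\log\log t)^{1/3},\qquad \kappa=\min\{k,\tau\}.
\]
The main step is to show that the threshold degree of the plurality vote is
$\Theta(\Delta)$. In particular, it stops growing with the number of classes
at $\Theta\big(t^{1/3}\log t/(\log\log t)^{1/3}\big)$.
\end{abstract}

\section{Introduction and Related Work}

A random forest \cite{Bre01} classifies an input by letting decision trees
vote. Every tree is a set of simple rules, but rules from different trees
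contradict each other. Potyka, Yin and Toni \cite{PYT22} make these conflicts
explicit in a bipolar argumentation graph (BAG). In their \emph{explanation
BAG}, feature arguments switch rule arguments off, and the remaining rule
arguments support or attack class arguments. A decision is thus explained by a
list of reasons for it, a list of reasons against it and a count of both.

With two classes, this count agrees with the forest. With three classes it
need not, because a class can win while most trees vote against it. The
mismatch is easily repaired by a further layer of pairwise comparisons, an idea
that is also used in logical encodings of forests \cite{IM21,JD26}. But then a
decision is no longer explained by a single count. This raises the following
question: \emph{how many rules does it take to explain a multiclass forest by
one count of pros and cons per class?} Merging all trees into one, as in
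\cite{VS20}, gives an exponential upper bound. We are not aware of any other
work on the question.

We answer it up to constant factors in the exponent. The exponential bound is
optimal if the rules have to form a forest
(Proposition~\ref{prop:rewrite}), or if ties have to show up as undecided
arguments (Proposition~\ref{prop:ties}). Without these requirements, the
exponent is the \emph{threshold degree} $D(t,k)$ of the plurality vote
(Proposition~\ref{prop:size}). This is the least degree of a polynomial whose
sign tells whether a given one of $k$ classes wins a vote among $t$ trees.
Our main result, Proposition~\ref{prop:degree}, determines $D(t,k)$ for all
$3\le k\le t$.

Winning the vote is an intersection of $k-1$ halfspaces, and the threshold
degree of such intersections has a long history. Newman's rational
approximation \cite{New64} gives $D(t,k)=O(k\log k\log t)$
\cite{BRS95,KOS04}. The lower bound of Minsky and Papert for conjunctions of
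disjunctions \cite{MP69} yields $\Omega(\min\{k,t^{1/3}\})$. Improving on
\cite{OS10}, Sherstov \cite{She13} proved the tight bound $\Omega(\log t)$ for
two majorities, which settles the case of constant $k$. Intersections of two
halfspaces have since been analyzed for sign-rank as well \cite{BMT19,BJ26}.
Closest to our lower bound is Sherstov's composition method \cite{She18},
which derives bounds for $k$-fold intersections from the hardness of rational
approximation with error $\epsilon$. It multiplies the degree by $\epsilon^2k$
rather than $k$, so it does not capture the factor $\log k$ that comes from
error $1/k$. We show that $O(k\log k\log t)$ is optimal for
$k\le t^{1/3-\Omega(1)}$. For more classes, we improve both the upper and the
lower bound until they meet.

All proofs are collected in Appendix~\ref{app:proofs}. Logarithms are natural
unless a base is given. Implied constants are absolute, and $t$ is assumed to
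exceed a sufficiently large absolute constant.

\section{Random Forests and Explanation BAGs}

We follow the conventions of \cite{PYT22}. A decision tree is a set of rules,
one per leaf, of which exactly one is \emph{active} for every input $\bx$. A
forest $\rf$ with $t$ trees and classes $1,\dots,k$ maps $\bx$ to a
\emph{vote vector} in
\[
V_{t,k}=\{v\in\mathbb{Z}_{\ge0}^k \mid v_1+\dots+v_k=t\}.
\]
Class $y$ \emph{wins} if $v_y>v_z$ for all $z\ne y$. In this case,
$\out_\rf(\bx)=y$. If no class wins, then $\out_\rf(\bx)=\bot$ and $\bx$ is
called \emph{ambiguous}.

A BAG consists of finitely many arguments, an attack relation and a support
relation. A labelling marks every argument as accepted, rejected or undecided.
The supporters of an argument \emph{dominate} if there are more accepted
supporters than non-rejected attackers, and symmetrically for its attackers.
A labelling is \emph{bi-complete} \cite{Pot21} if
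\begin{enumerate}
\item it accepts exactly those arguments whose attackers are all rejected or
whose supporters dominate, and
\item it rejects exactly those arguments whose attackers dominate.
\end{enumerate}
It is \emph{bi-stable} if, in addition, nothing is undecided.

The explanation BAG of $\rf$ has three layers. The \emph{feature layer} has
one argument for every value of a categorical feature and for every interval
into which the thresholds of $\rf$ cut a numerical feature. Distinct arguments
for the same feature attack each other. The \emph{rule layer} has one argument
per rule, which is attacked by the feature arguments that contradict its
premise. The \emph{class layer} has one argument $A_y$ per class. It is
supported by the rules with conclusion $y$ and attacked by all other rules.
Hence, once the feature arguments describe an input, $A_y$ is accepted if and
only if $v_y>t/2$.

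\begin{example}\label{ex:mismatch}
For the vote vector $(2,1,1)$, class $1$ wins, but $A_1$ is undecided. For
$(3,2,2)$, class $1$ wins, but all class arguments are rejected. For
$(1,1,1)$, the input is ambiguous, but the labelling is bi-stable.
\end{example}

The example shows that the correctness and completeness results in
\cite[Propositions 3 and 4]{PYT22} need the assumption $k=2$. The Markov
network of \cite{PYT22} applies the plurality rule directly, so the sampling
algorithm given there is not affected.

\section{Three-Layer Explanation Graphs}

In order to see whether the mismatch can be repaired within three layers, we
keep the architecture and allow arbitrary rules and edges.

\begin{definition}[Three-Layer Graph]
A \emph{three-layer graph} for $\rf$ is a BAG that consists of
\begin{itemize}
\item the feature layer of the explanation BAG of $\rf$,
\item \emph{rule arguments}, each of which is attacked by some set of feature
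arguments,
\item class arguments $A_1,\dots,A_k$, each of which is attacked by some set of
rule arguments and supported by another.
\end{itemize}
There are no other edges. The \emph{size} of the graph is the number of rule
arguments.
\end{definition}

For every input $\bx$, there is a unique bi-complete labelling $L_\bx$ that
accepts the feature arguments that are true of $\bx$. It is computed layer by
layer. A rule argument is accepted if $\bx$ lies in a certain \emph{box}, that
is, a product of subsets of the feature domains, and is rejected otherwise.
Let $\alpha_y(\bx)$ be the number of accepted attackers of $A_y$. The
\emph{score} $s_y(\bx)$ is the number of its accepted supporters minus
$\alpha_y(\bx)$. Then $A_y$ is accepted if $s_y>0$ or $\alpha_y=0$, rejected
if $s_y<0$, and undecided otherwise.

\begin{definition}[Faithfulness]
A graph for $\rf$ is \emph{faithful} if, for all inputs $\bx$,
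\begin{itemize}
\item $\out_\rf(\bx)=y$ implies that $L_\bx$ is bi-stable and that $A_y$ is the
only accepted class argument, and
\item $\out_\rf(\bx)=\bot$ implies that $L_\bx$ is not bi-stable.
\end{itemize}
It is \emph{decision-faithful} if, for all $\bx$ and $y$, the labelling $L_\bx$
accepts $A_y$ if and only if $\out_\rf(\bx)=y$.
\end{definition}

The first notion is the one intended in \cite{PYT22}. Both notions also make
sense for graphs with more layers, and one additional layer makes faithfulness
cheap.

\begin{restatable}{proposition}{propfour}\label{prop:four}
Every forest with $k$ classes and $t$ trees with at most $\ell$ leaves each has
a faithful graph with at most $2t\ell+1$ rule arguments and one further layer
of $3k(k-1)$ arguments between the rules and the classes.
\end{restatable}

\subsection{Selector Forests}

All our lower bounds use the same family of forests.

\begin{definition}[Selector Forest]
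The forest $\hard(t,q,b)$ has $t$ trees with disjoint sets of categorical
features. Every tree has a \emph{selector} with values in $\{1,\dots,b\}$ and
$b$ \emph{ballots} with values in $\{1,\dots,q\}$. It reads the selector and
votes for the class on the selected ballot. It has $bq$ leaves.
\end{definition}

If we fix the selectors and all unselected ballots, we are left with a plain
vote on $\{1,\dots,q\}^t$. We say that a function on this set has \emph{degree
less than $D$} if it is a linear combination of functions that depend on fewer
than $D$ ballots each. The next lemma turns few rules into low degree. Its two
items adapt the random restrictions of Krause and Pudl\'ak \cite{KP97} and the
symmetrization of Minsky and Papert \cite{MP69}.

\begin{restatable}{lemma}{lemrestrict}\label{lem:restrict}
Let $\lambda=1+(b-1)/q$.
\begin{enumerate}
\item Given fewer than $\lambda^D$ boxes, we can fix the selectors and the
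unselected ballots of $\hard(t,q,b)$ so that the indicator function of every
box has degree less than $D$.
\item If $f$ has degree less than $D$, then its average $\bar f(v)$ over all
ballots with vote vector $v\in V_{t,q}$ is a polynomial in $v$ of degree less
than $D$.
\end{enumerate}
\end{restatable}

\subsection{Rewriting the Forest}

A first idea is to keep the construction of \cite{PYT22} and to apply it to an
equivalent forest in which the winner always has an absolute majority. As we
show next, this is essentially as expensive as merging all trees. Intuitively,
where three decision regions meet, each of three classes must pass one half of
the new votes. Some vote share must therefore jump by a constant, which a
bounded polynomial of low degree cannot do.

\begin{restatable}{proposition}{proprewrite}\label{prop:rewrite}
Let $\ell\ge6$ and $\hard=\hard(t,3,\lfloor\ell/3\rfloor)$.
\begin{enumerate}
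\item Every forest with $t$ trees with at most $\ell$ leaves each has the same
output function as a forest with at most $2\ell^t$ leaves in total whose
explanation BAG is faithful.
\item Let $\mathcal G$ be a forest in which more than half of the trees vote for
$\out_\hard(\bx)$ whenever $\out_\hard(\bx)\ne\bot$. Then $\mathcal G$ has
$\ell^{\Omega(t)}$ leaves in total.
\end{enumerate}
\end{restatable}

\subsection{Ambiguous Inputs}

In a general three-layer graph, the scores of different classes are unrelated,
so the previous argument does not apply. However, ties create a second
obstacle. A faithful graph has to notice that $v_1=v_2$ when these classes lead
and has to ignore it when class $3$ leads.

\begin{restatable}{proposition}{propties}\label{prop:ties}
For $\ell\ge6$, every faithful three-layer graph for
$\hard(t,3,\lfloor\ell/3\rfloor)$ has size $\ell^{\Omega(t)}$.
\end{restatable}

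Item 1 of Proposition~\ref{prop:rewrite} gives the matching upper bound. This
leaves decision-faithful graphs, which turn out to be much smaller.

\section{The Degree of the Plurality Vote}

\begin{definition}[Plurality Degree]
$D(t,k)$ is the least total degree of a real polynomial $P$ such that, for all
$v\in V_{t,k}$, we have $P(v)>0$ if and only if class $1$ wins.
\end{definition}

By item 2 of Lemma~\ref{lem:restrict}, polynomials in the indicator variables
of the individual ballots lead to the same number. Note also that $D(t,k)$ is
non-decreasing in $k$. We let
\[
\tau=\Big(\frac{t}{\log\log t}\Big)^{1/3},\qquad
\kappa=\min\{k,\tau\},\qquad
\Delta(t,k)=\kappa\log\kappa\cdot\log\frac{2\tau}{\kappa}.
\]

\begin{restatable}[Plurality Degree]{proposition}{propdegree}\label{prop:degree}
For $3\le k\le t$, we have $D(t,k)=\Theta(\Delta(t,k))$.
\end{restatable}

\begin{example}
For $k\le t^{0.33}$, the degree is $\Theta(k\log k\log t)$. For
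$k=t^{1/3}/\log t$, it is $\Theta(t^{1/3}\log\log t)$. For all $k\ge\tau$, it
is $\Theta\big(t^{1/3}\log t/(\log\log t)^{1/3}\big)$.
\end{example}

In the following, $\|P\|$ denotes the sum of the absolute values of the
coefficients of a polynomial $P$.

\subsection{Upper Bound}

Call a class $j\ge2$ a \emph{rival} if $v_j\ge v_1$. A rival with a large lead
can be detected by a Chebyshev polynomial. A rival with a small lead is detected
by a rational function with a pole nearby. Clearing the denominators, as in
\cite{BRS95}, creates a product over all $k$ classes. However, poles are needed
only if $v_1$ is large, and then only $O(t/v_1)$ classes can come close to
$v_1$. We therefore truncate the product. This replaces $k$ by $t/v_1$ at the
price of a factor $\log t/\log\log t$.

\begin{restatable}{lemma}{lemupper}\label{lem:upper}
For $3\le k\le t$, there is a polynomial $P$ with integer coefficients, degree
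$O(\Delta(t,k))$ and $\|P\|\le t^{O(\Delta(t,k))}$ that is positive at
$v\in V_{t,k}$ if class $1$ wins and negative otherwise.
\end{restatable}

\subsection{Lower Bound}

A \emph{weight} is a real function on $\mathbb Z$ with finite support. We write
$\ip{g}{u}=\sum_x g(x)u(x)$ and denote the $\mu$-fold product weight by
$u^{\otimes\mu}$. Think of $x$ as the lead of class $1$ over another class. The
next lemma relates a weight $u$ on positive leads to a weight $\nu$ on negative
leads. One direction holds exactly up to a high degree $D$. The other holds up
to an error $\xi$ that is invisible below a lower degree $d$. This asymmetric
use of two degrees follows \cite{She18}. What matters for us is that $\xi$ is
bounded by $u$ itself and not just by $Ku$.

\begin{restatable}{lemma}{lemweights}\label{lem:weights}
There is a constant $\Lambda_0$ with the following property. Let $h,D\ge1$ and
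$\Lambda\ge\Lambda_0$ be integers, $d=\Lambda h$ and $K=e^{11h}$. Then there are
a positive integer $R\le he^{4\Lambda}$, a weight $u\ge0$ on
$[1,3R(1+D/h)^2]$, a weight $\nu\ge0$ on $[-R,-1]$ and a weight $\xi$ with
$-u/2\le\xi\le u$ such that:
\begin{enumerate}
\item There is a weight $\nu'$ with $|\nu'|\le Ku$ and
$\ip{g}{\nu'}=\ip{g}{\nu}$ whenever $\deg g\le D$.
\item If $\deg g\le D$, $g\ge0$ on the support of $u$ and $g\le0$ on the support
of $\nu$, then $\ip{g}{u}\le-3K\ip{g}{\nu}+4\ip{g}{\xi}$.
\item $\ip{x^j}{\xi}=0$ for $0\le j<d$, and $\ip{1+(x/R)^d}{u}\le e^{O(d)}$.
\item Every polynomial $q$ in $\mu$ variables of degree at most $D$ satisfies
$\|q\|\le e^{13h\mu}\ip{|q|}{u^{\otimes\mu}}$.
\end{enumerate}
\end{restatable}

These weights turn a polynomial that recognizes the winner into a univariate
polynomial that grows quickly. We can afford $h$ of order $\log\mu$ here, and
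this is where the factor $\log\kappa$ comes from.

\begin{restatable}{lemma}{lemgrowth}\label{lem:growth}
In the setting of Lemma~\ref{lem:weights}, let $\mu\ge24K^2$ and let $X$ be the
union of the supports of $u$ and $\nu$. Let $q$ be a polynomial of degree at
most $D$ that is positive at $x\in X^\mu$ if and only if all $x_i$ are
positive. Then $F(z)=\ip{q}{(u+z\xi)^{\otimes\mu}}$ satisfies $F(z)>0$ and
$F'(z)\ge\mu F(z)/16$ for all $z\in[0,1]$.
\end{restatable}

Such growth forces $F$ to have degree $\Omega(\mu)$, and every power of $z$
costs degree $d$ in $q$. This gives $D=\Omega(\mu d)$, where $\mu$ is the number
of classes that are close to class $1$ at the same time. To match the upper
bound, we also exploit that these classes can be chosen from a larger pool of
$n\approx\mu\log\mu/\log\log\mu$ classes. We choose those on which a monomial
with largest coefficient has the lowest degrees, and obtain $D=\Omega(nd)$.

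\begin{restatable}{lemma}{lemlower}\label{lem:lower}
There are constants $n_0$ and $0<c_0\le1/2$ such that, for all integers $n$ with
$n_0\le n\le\min\{k/7,c_0\tau\}$, we have
$D(t,k)=\Omega\big(n\log n\cdot\log(\tau/n)\big)$.
\end{restatable}

\subsection{Application to Explanation Graphs}

We can now answer the remaining case of our question.

\begin{restatable}[Optimal Size]{proposition}{propsize}\label{prop:size}
Let $3\le k\le t\le\ell$ and consider forests with $k$ classes and $t$ trees
with at most $\ell$ leaves each.
\begin{enumerate}
\item Every such forest has a decision-faithful three-layer graph of size
$\ell^{O(\Delta(t,k))}$ in which all labellings $L_\bx$ are bi-stable.
\item For some such forest, every decision-faithful three-layer graph has size
$\ell^{\Omega(\Delta(t,k))}$.
\end{enumerate}
\end{restatable}

On an ambiguous input, the graph in item 1 rejects all class arguments. For
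three classes, the optimal size is thus $\ell^{\Theta(\log t)}$ if ties are
reported in this way, and $\ell^{\Theta(t)}$ if they are reported by an
undecided argument.

\section{Conclusions and Future Work}

Three layers suffice to explain a binary forest by its own rules. From three
classes on, they require superpolynomially many rules in the worst case,
whereas four layers require only linearly many. Applications of explanation
BAGs to multiclass forests should therefore use a comparison layer as in
Proposition~\ref{prop:four}. Our analysis also determines the threshold degree
of the plurality vote up to a constant factor. We did not optimize the
constants, which are large, and our hard forests are not learnt from data. It
remains open how large three-layer graphs must be if they may err on a small
fraction of the inputs, and what the exact exponent for decision-faithful
graphs is when $\ell$ is much smaller than $t$.

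\appendix

\section{Proofs}\label{app:proofs}

\propfour*
\begin{proof}
Take two copies of every rule argument of the explanation BAG and one
unattacked argument $\top$. For every ordered pair $(z,y)$ of distinct classes,
add arguments $B_{z,y}$, $B'_{z,y}$ and $C_{z,y}$. All three are supported by
the copies of the rules for $z$ and attacked by the copies of the rules for $y$.
The argument $\top$ supports the first two and attacks the third. Their scores
$2(v_z-v_y)\pm1$ are odd, so they are never undecided. The first two are
accepted iff $v_z\ge v_y$, and the third is accepted iff $v_z>v_y$.

Let $A_y$ be attacked by all $B_{z,y}$ and $C_{z,y}$ and supported by all
$B'_{z,y}$. Its score is $-|\{z\mid v_z>v_y\}|$, and it has no accepted attacker
iff $y$ wins. Hence, $A_y$ is accepted if $y$ wins, rejected if another class
has more votes, and undecided if $y$ shares the first place.
\end{proof}

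\lemrestrict*
\begin{proof}
1. Choose the selectors and the unselected ballots uniformly and
independently. Fix a box and say that it \emph{constrains} a ballot if it
excludes at least one of its values. Let $J$ be the number of selected ballots
that it constrains. Let $Y\in\{0,1\}$ indicate that all unselected ballots have
values that the box allows. Then $\lambda^JY$ is a product of independent
factors, one per tree. If the box constrains no ballot of a tree, the factor is
$1$. If it constrains $w\ge1$ ballots, the expectation of the factor is at most
\[
\frac wb\,\lambda\Big(1-\frac1q\Big)^{w-1}
+\Big(1-\frac wb\Big)\Big(1-\frac1q\Big)^{w}
=\Big(1-\frac1q\Big)^{w-1}\Big(1+\frac{w-1}q\Big)\le1 .
\]
By Markov's inequality, the event that $Y=1$ and $J\ge D$ has probability at
most $\lambda^{-D}$. Some choice avoids this event for all boxes. Every
indicator is then zero or depends on fewer than $D$ ballots.

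2. It suffices to consider the indicator that $s<D$ given ballots have given
values. If the value $y$ is prescribed $s_y$ times, its average is
$\prod_y(v_y)_{s_y}/(t)_s$, where $(a)_s=a(a-1)\cdots(a-s+1)$.
\end{proof}

\proprewrite*
\begin{proof}
1. Evaluating all trees one after the other gives a tree with at most $\ell^t$
leaves, each of which determines the output. Take two copies of it. Label a
leaf with its output if this is a class. Otherwise, label it with class $1$ in
the first copy and with class $2$ in the second. On non-ambiguous inputs, the
vote is unanimous. On ambiguous inputs, it is tied and $A_1$ is undecided.

2. We use the following result of Nayak and Wu \cite{NW99}. Fix $c<1/2$. If a
univariate polynomial maps $\{0,\dots,n\}$ into $[-c,1+c]$, is at most $c$ at
$i$ and is at least $1-c$ at $i'$, then its degree is
$\Omega\big(\min_{j\in\{i,i'\}}\sqrt{j(n-j)}/|i-i'|\big)$.

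Let $\mathcal G$ have $N$ leaves, let $\lambda=(\lfloor\ell/3\rfloor+2)/3$ and
let $D=\lfloor\log_\lambda N\rfloor+1$. Apply Lemma~\ref{lem:restrict} to the
boxes of the leaves. The fraction $f_y\in[0,1]$ of trees of $\mathcal G$ that
vote for $y$ then has degree less than $D$. Put $m=\lfloor t/3\rfloor-1$. Let
$v^y$ give $t-2m$ votes to class $y$ and $m$ votes to each of the other two
classes. Class $y$ wins at $v^y$, so $\bar f_y(v^y)>1/2$. In particular,
$\bar f_2(v^1)+\bar f_3(v^1)<1/2$, and we may assume $\bar f_2(v^1)<1/4$.

The polynomial $g(i)=\bar f_2(t-m-i,i,m)+1/8$ maps $\{0,\dots,t-m\}$ into
$[1/8,9/8]$. It satisfies $g(m)<3/8$ and $g(t-2m)>5/8$, and these two points
are at distance at most $5$. Hence, $D=\Omega(t)$. The claim follows because
$\lambda=\ell^{\Omega(1)}$.
\end{proof}

\propties*
\begin{proof}
Let $N$ be the size of the graph and define $\lambda$ and $D$ as in the previous
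proof. After applying Lemma~\ref{lem:restrict}, all functions $s_y$ and
$\alpha_y$ have degree less than $D$. It suffices to derive a contradiction from
$6D\le t/6-1$.

Let $E$ be the set of all assignments to the $t$ free ballots whose vote vector
has the form $(i,i,t-2i)$. It splits into the ambiguous part $E_\bot$, where
$i\ge t/3$, and the part $E_3$, where class $3$ wins. Each part comprises at
least $t/6-1$ values of $i$. Suppose that $f\ge0$ has degree less than $6D$ and
vanishes on one of the parts. Then the polynomial $\bar f(i,i,t-2i)$ has more
zeros than its degree. So it is zero, and $f$ vanishes on all of $E$. We use
this observation three times.

On $E_\bot$, some class argument is undecided. Hence, $(s_1s_2s_3)^2$ vanishes
on $E_\bot$ and thus on $E$. On $E_3$, the arguments $A_1$ and $A_2$ are
rejected, so $s_1,s_2<0$ and therefore $s_3=0$. As $A_3$ is accepted there,
$\alpha_3$ vanishes on $E_3$ and thus on $E$. So $A_3$ is never undecided on
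$E$. Hence, $(s_1s_2)^2$ vanishes on $E_\bot$ and thus on $E$. This contradicts
$s_1,s_2<0$ on $E_3$.
\end{proof}

\propdegree*
\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, let
$n=\lfloor\min\{k/7,c_0\tau\}\rfloor$. If $n\ge n_0$, then $n=\Theta(\kappa)$
and $\tau/n\ge2\tau/\kappa$, so Lemma~\ref{lem:lower} gives the claim. Both
lemmas are proved below.

If $n<n_0$, then $k$ is bounded by a constant because $t$ is large, and it
suffices to show $D(t,3)=\Omega(\log t)$. Write $t=3m+r$ with
$r\in\{0,1,2\}$, and let $N$ be the largest odd integer with $N\le m/3$. Let $x$
and $y$ be the sums of two disjoint sets of $N$ variables with values $\pm1$.
Then
\[
(m+r+x+y,\ m-2x+y,\ m+x-2y)\in V_{t,3},
\]
and class $1$ wins iff $x>0$ and $y>0$. After subtracting a small constant, we
obtain a polynomial of degree at most $D(t,3)$ whose sign is the conjunction of
two majorities on disjoint sets of $N$ variables. Every such polynomial has
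degree $\Omega(\log N)$ \cite[Theorem 1.10 of the arXiv version]{She13}.
\end{proof}

\lemupper*
\begin{proof}
A \emph{test of cost $r\ge1$} is a quotient $N/M$ of integer polynomials in $v$
of degree $O(r)$ and norm $t^{O(r)}$ such that $N\ge0$ and $M>0$ on $V_{t,k}$.
A sum of tests is a test whose cost is the sum of the costs. We construct a test
$N/M$ of cost $O(\Delta(t,k))$ that is at most $1/5$ if class $1$ wins and at
least $1/3$ otherwise. Then $P=M-4N$ is as required. The index $j$ ranges over
$2,\dots,k$.

\medskip\noindent\emph{Few classes.}
If $k\le t^{1/4}$, then $\Delta(t,k)=\Theta(k\log k\log t)$ and we use the
construction from \cite{New64,BRS95}. Let $g=\lceil\log k\rceil$ and
$Q(y)=\prod_{1\le2^s\le4t}(y+2^s)^{2g}$. For $1\le y\le2t+1$, we have
$Q(y)\ge4$, and the factor with $2^s\le y<2^{s+1}$ shows that
$Q(-y)\le9^{-g}Q(y)$. Put $y_j=2(v_1-v_j)-1$. The test $Q(-y_j)/(1+Q(y_j))$ has
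cost $g\log t$. It is at most $9^{-g}$ if $v_j<v_1$ and at least $1$ otherwise.
The sum over $j$ is as required.

\medskip
From now on, let $k>t^{1/4}$ and round $\kappa$ up to an integer. Put
\[
h=\lceil\log_2t\rceil=\Theta(\log\kappa),\qquad \delta=2^{-h},\qquad
S=v_1+1,\qquad x_j=v_j-v_1 .
\]
Class $j$ is a rival iff $x_j\ge0$. We give $O(\log t)$ tests. Each is at most
$5k\delta^2\le5/t$ if there is no rival, and one of them is at least $1/3$ if
there is a rival. Their sum is then the desired test.

\medskip\noindent\emph{Chebyshev tests.}
Let $C$ be the Chebyshev polynomial of degree $3\kappa$. Recall that $|C|\le1$
on $[-1,1]$ and $C(1+y)\ge1+9\kappa^2y$ for $y\ge0$. The test
\[
\sum_j\big(C(1+2x_j/S)/2\big)^{2h}
\]
has cost $\kappa h$ because all summands have the same denominator. It is at
most $k\delta^2$ if there is no rival, and at least $1$ if some
$x_j\ge S/\kappa^2$.

The second test combines a Chebyshev polynomial with exact zeros, as in
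\cite{KLS96,BCWZ99}. The polynomial $\Phi(y)=(C(1+2y)-1)/(18\kappa^2y)$
satisfies $\Phi(y)\ge1$ for $y\ge0$ and $|\Phi(y)|\le1/(9\kappa^2|y|)$ for
$-1\le y<0$. Let $B_j=\binom{x_j+h}{h}\Phi(x_j/S)^h$. If $x_j\ge0$, then
$B_j\ge1$. If $x_j<0$, the binomial polynomial is zero or has absolute value at
most $(e|x_j|/h)^h$, so $|B_j|\le\delta\,(S/(\kappa^2h))^h$. Hence, the test
\[
\frac{\sum_jB_j^2}{1+(S/(\kappa^2h))^{2h}}
\]
is at most $k\delta^2$ if there is no rival, and at least $1/2$ if there is a
rival and $S\le\kappa^2h$. Its cost is again $\kappa h$.

\medskip\noindent\emph{Pole tests.}
It remains to detect a rival $j$ with $v_1\ge\kappa^2\max\{x_j,h\}$. We use one
test for each of the following parameter choices:
\[
(c,w,g)=
\begin{cases}
(a+\delta,\ \delta,\ 1)&\text{for } a=0,1,\dots,h-1,\\
(2a+\delta,\ a+\delta,\ h)&\text{for } a=h,2h,4h,\dots
\end{cases}
\]
Put $S_a=\kappa^2\max\{a,h\}$ and keep only those $a$ with $S_a\le t$. For every
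remaining rival $j$, one of these choices satisfies
\begin{equation}\label{eq:responsible}
|x_j-c|\le w\quad\text{and}\quad v_1\ge S_a .
\end{equation}
Fix a choice and let
\[
z_j=\frac{v_j}{v_1+c},\qquad G=\prod_j(1-z_j)^g,\qquad
G_j=\Big(\frac{w}{v_1+c}\Big)^g\prod_{i\ge2,\,i\ne j}(1-z_i)^g .
\]
Since $c$ is not an integer, $G\ne0$, and $G_j/G=(w/(c-x_j))^g$. If there is no
rival, then $|G_j/G|\le(w/(c+1))^g\le\delta$ for all $j$. If
\eqref{eq:responsible} holds, then $|G_j|\ge|G|$. So $\sum_jG_j^2/G^2$ is a
suitable test of cost $gk$.

\medskip\noindent\emph{Truncation.}
We now give an alternative whose cost does not depend on $k$. Let $L$ be the
least positive integer with $(L/(2e))^L\ge t^{14}$, so that
$L=O(\log t/\log\log t)$. Put
\[
\mu=\lceil t/S_a\rceil,\qquad r=Lg\mu,\qquad E=\frac{2\,(2gt/S)^r}{r!}.
\]
Obtain $\tilde G$ and $\tilde G_j$ by expanding the products and deleting all
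monomials of degree at least $r$ in the $z_i$. Consider
\[
\Gamma=\frac{\sum_j\tilde G_j^2}{\tilde G^2+(E/\delta)^2}.
\]
Multiplying the numerator and the denominator by
$((v_1+c)/\delta)^{2r+2g}S^{2r}(r!)^2$ shows that $\Gamma$ is a test of cost
$r$. In both cases below, $v_1\ge1$, and so $\sigma:=g\sum_jz_j\le2gt/S$. The
part of degree $i$ of each product is at most $\sigma^i/i!$ in absolute value,
and $w/(v_1+c)\le1$.

Suppose that there is no rival. Then all $z_j\in[0,1]$, and the Bonferroni
inequalities bound all truncation errors by $\sigma^r/r!\le E$. Therefore,
$|\tilde G_j|\le\delta|\tilde G|+2E$. By the Cauchy--Schwarz inequality,
$\tilde G_j^2\le5\delta^2(\tilde G^2+(E/\delta)^2)$, so $\Gamma\le5k\delta^2$.

Suppose that \eqref{eq:responsible} holds for some $j$. Then
$\sigma\le2gt/S\le2g\mu\le r/2$, so all truncation errors are at most
\[
\sum_{i\ge r}\frac{\sigma^i}{i!}\le E\le2\Big(\frac{2e}{L}\Big)^{r}
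\le2t^{-14g\mu}.
\]
For every $i\ge2$, we have $|1-z_i|\ge t^{-6z_i}$. For $z_i\le1/2$, this follows
from $1-z_i\ge4^{-z_i}$. For $z_i>1/2$, it follows from
$|1-z_i|\ge\delta/(v_1+c)\ge t^{-3}$. Hence,
$|G|\ge t^{-6\sigma}\ge t^{-12g\mu}\ge4E/\delta$. Together with $|G_j|\ge|G|$,
this gives $\Gamma\ge(3/4)^2/((5/4)^2+(1/4)^2)>1/3$.

\medskip\noindent\emph{Total cost.}
For every $a$, we use the cheaper version, of cost at most
$g\min\{k,2Lt/S_a\}$. The bounds for the $h$ tests with $a<h$ add up to the
bound for $a=h$. As $Lt/h=O(\tau^3)$, the cost of all tests is
\[
O\Big(\kappa h+h\sum_{s\ge0}\min\Big\{k,\frac{\tau^3}{\kappa^22^s}\Big\}\Big).
\]
This is $O(hk\log(2\tau/k))$ for $k\le\tau$ and $O(h\tau)$ for $k>\tau$.
\end{proof}

\lemweights*
\begin{proof}
We assume $\Lambda_0\ge8$ and put $m=2d$ and $\rho=h/(h+1)$.

\medskip\noindent\emph{Geometric nodes.}
Let $a_1=h$ and $a_{j+1}=\lceil(1+1/h)a_j\rceil$ for $j<m$, and let $R=a_m$.
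Since $a_{j+1}\le(1+2/h)a_j$, we have $R\le he^{4\Lambda}$. Moreover,
$a_j/a_l\le\rho^{\,l-j}$ for $j\le l$. Using $\rho^{-r}-1\ge r/h$, we obtain for
every $j$
\begin{gather}
\prod_{l\ne j}\frac{a_j+a_l}{|a_j-a_l|}
\le\prod_{i\ge1}\Big(\frac{1+\rho^i}{1-\rho^i}\Big)^2
=\exp\Big(\sum_{r\text{ odd}}\frac{4}{r(\rho^{-r}-1)}\Big)\le e^{5h},
\label{eq:geo}\\
\sum_l\frac{\sqrt{a_ja_l}}{a_j+a_l}\le\frac{2}{1-\sqrt\rho}\le4(h+1).
\label{eq:schur}
\end{gather}

\medskip\noindent\emph{Quadratic nodes.}
Let $s=2R/h^2$ and $b_i=\lceil si^2\rceil$ for $h\le i\le h+D$. As $sh\ge2$,
these are distinct integers in $[2R,3R(1+D/h)^2]$. We claim that
\begin{equation}\label{eq:quad}
\sum_i\frac{R}{b_i}\le h\qquad\text{and}\qquad
\prod_{j\ne i}\frac{b_j}{|b_j-b_i|}\le e^{7h}\Big(\frac{b_i}{R}\Big)^h .
\end{equation}
The first bound follows from $\sum_{i\ge h}i^{-2}\le2/h$. For the second, the
sine product gives $\prod_{j\ge1,\,j\ne i}j^2/|j^2-i^2|=2$. The factors with
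$j>h+D$ exceed $1$, so
\[
\prod_{\substack{h\le j\le h+D\\ j\ne i}}\frac{j^2}{|j^2-i^2|}
\le2\prod_{j=1}^{h}\frac{i^2}{j^2}\le2\Big(\frac{ei}{h}\Big)^{2h}
\le e^{2h}\Big(\frac{b_i}{R}\Big)^h .
\]
Rounding increases the numerators by a total factor of at most
$\exp(\sum_{j\ge h}1/(sj^2))\le e$. It multiplies the $j$-th denominator by at
least $1-\epsilon_j$, where $\epsilon_j=1/(s|j^2-i^2|)\le1/4$. Since
$\sum_j\epsilon_j\le s^{-1}\sum_{j\ne i}(j-i)^{-2}\le2h$, this costs a factor
of at most $e^{4h}$. This proves \eqref{eq:quad}.

\medskip\noindent\emph{The weights $u$ and $\nu$.}
Let $\omega(x)=\prod_{j=1}^m(1+x/a_j)$ and define
\[
u(a_j)=\nu(-a_j)=\frac{\sqrt{a_j}}{\omega(a_j)},\qquad
u(b_i)=e^{3m}\sqrt R\,\Big(\frac{b_i}{R}\Big)^h\prod_{j=1}^m\frac{a_j}{b_i}.
\]
Both weights are zero elsewhere. We write $u=u_a+u_b$ according to the two types
of nodes. For $\sigma=\pm1$, consider Lagrange interpolation at all nodes
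$\sigma a_j$ and $b_i$, which is exact up to degree $D$. Let $\psi^\sigma_x$ be
the basis polynomial of the node $x$. We claim that
\begin{equation}\label{eq:lagrange}
\sum_lu(a_l)\,|\psi^\sigma_{\sigma a_j}(-\sigma a_l)|\le Ku(a_j),\qquad
\sum_lu(a_l)\,|\psi^\sigma_{b_i}(-\sigma a_l)|\le u(b_i).
\end{equation}
By \eqref{eq:geo}, \eqref{eq:quad} and $(1+y)/(1-y)\le e^{3y}$ for
$0\le y\le1/2$,
\[
|\psi^\sigma_{\sigma a_j}(-\sigma a_l)|
\le\prod_{j'\ne j}\frac{a_l+a_{j'}}{|a_j-a_{j'}|}\prod_i\frac{b_i+R}{b_i-R}
\le e^{8h}\,\frac{\omega(a_l)}{\omega(a_j)}\cdot\frac{2a_j}{a_j+a_l}.
\]
By \eqref{eq:schur}, the first sum in \eqref{eq:lagrange} is thus at most
$8(h+1)e^{8h}u(a_j)\le Ku(a_j)$. Similarly,
\[
|\psi^\sigma_{b_i}(-\sigma a_l)|
\le\prod_{j}\frac{a_l+a_j}{b_i/2}\prod_{i'\ne i}\frac{b_{i'}+R}{|b_{i'}-b_i|}
\le2^me^{8h}\,\omega(a_l)\Big(\frac{b_i}{R}\Big)^h\prod_j\frac{a_j}{b_i}.
\]
The second bound in \eqref{eq:lagrange} follows because
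$\sum_l\sqrt{a_l}\le m\sqrt R$ and $m2^me^{8h}\le e^{3m}$.

\medskip\noindent\emph{The weight $\xi$.}
Let $\chi_1,\dots,\chi_d$ be the Lagrange basis for the nodes $a_1,\dots,a_d$
alone. Define a weight $w$ on these nodes by $w(a_j)=\ip{\chi_j}{u_b}$, and let
$\xi=u_b-w$. Then $\xi$ annihilates all polynomials of degree less than $d$. All
factors of the first product in \eqref{eq:geo} are at least $1$, so
\[
|\chi_j(b_i)|\le\frac{2a_j\,e^{5h}\,b_i^{d-1}}{\prod_{l\le d}(a_j+a_l)} .
\]
Inserting the definition of $u$ and using $a_j+a_l\le2a_l$ for $l>d\ge j$ gives
\[
\frac{|w(a_j)|}{u(a_j)}
\le2^{d+1}e^{5h+3m}\prod_{l=d+1}^{m}\frac{a_l}{R}\,
\sum_i\Big(\frac{R}{b_i}\Big)^{d+1-h}
\le e^{O(d)}\rho^{\,d(d-1)/2}.
\]
Since $\rho^h\le1/2$, this is at most $e^{O(d)}2^{-\Lambda(d-1)/2}$, which is at
most $1/2$ if $\Lambda_0$ is large enough. So $|w|\le u_a/2$, and
$-u/2\le\xi\le u$. We can now verify the four items.

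\medskip
1. Let $\nu'(x)=\sum_lu(a_l)\psi^{+}_x(-a_l)$ for $x$ in the support of $u$ and
apply \eqref{eq:lagrange}.

2. Interpolate the values $g(a_l)$ from the nodes $-a_j$ and $b_i$. By
\eqref{eq:lagrange} and the signs of $g$,
\[
\ip{g}{u_a}\le-K\ip{g}{\nu}+\ip{g}{u_b}.
\]
Furthermore, $\ip{g}{u_b}=\ip{g}{\xi}+\ip{g}{w}\le\ip{g}{\xi}+\ip{g}{u_a}/2$.
Together, these give $\ip{g}{u_a}\le-2K\ip{g}{\nu}+2\ip{g}{\xi}$ and then
$\ip{g}{u_b}\le-K\ip{g}{\nu}+2\ip{g}{\xi}$. Add the last two inequalities.

3. The first claim has been shown above. For the second, note that
$u(a_j)\le\sqrt R$ and that
$u(b_i)(b_i/R)^d\le e^{3m}\sqrt R\,(R/b_i)^{d-h}$. Now use \eqref{eq:quad} and
$R\le he^{4\Lambda}\le e^{O(d)}$.

4. All zeros of $\psi^+_x$ are positive, so its coefficients alternate in sign
and $\|\psi^+_x\|=|\psi^+_x(-1)|\le|\psi^+_x(-a_1)|$. By \eqref{eq:lagrange},
this is at most $Ku(x)/u(a_1)$. Since
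$u(a_1)\ge\exp(-\sum_ja_1/a_j)\ge e^{-2h}$, we get
$\|\psi^+_x\|\le e^{13h}u(x)$. The claim follows by interpolating $q$ in each
variable.
\end{proof}

\lemgrowth*
\begin{proof}
Fix $z\in[0,1]$ and let $u_z=u+z\xi$. Then $u/2\le u_z\le2u$, so $F(z)>0$. Let
$g_i(x_i)$ be obtained by summing $q$ against $u_z$ in all variables except
$x_i$. Then $g_i$ satisfies the assumptions of item 2 of
Lemma~\ref{lem:weights}, and
\[
\ip{g_i}{u_z}=F(z),\qquad \sum_i\ip{g_i}{\xi}=F'(z).
\]
By item 1 of that lemma, $u_z+\nu'/(2K)$ is a non-negative weight on the support
of $u$, and we may replace $\nu'$ by $\nu$ in each variable. Therefore,
\[
0\le\ip{q}{(u_z+\nu/(2K))^{\otimes\mu}}
\le F(z)+\frac1{2K}\sum_i\ip{g_i}{\nu}.
\]
In the last step, we expanded the product and dropped the terms with at least
two factors $\nu$, none of which is positive. Summing item 2 over $i$ now gives
\[
\frac\mu2F(z)\le\sum_i\ip{g_i}{u}\le6K^2F(z)+4F'(z).
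\]
The claim follows because $6K^2\le\mu/4$.
\end{proof}

\lemlower*
\begin{proof}
Let $\eta=1/2000$. We may assume that $\Lambda_0\ge1/\eta$ is an integer. Put
$c_0=e^{-20\Lambda_0}$ and
\begin{gather*}
h=\Big\lfloor\frac{\log n}{50}\Big\rfloor,\qquad
\Lambda=\Big\lfloor\frac{\log(\tau/n)}{20}\Big\rfloor,\qquad
d=\Lambda h,\qquad D=\lfloor\eta nd\rfloor,\\
\mu=\Big\lceil\frac{n\log\log n}{\log n}\Big\rceil,\qquad
S=\Big\lfloor\frac{t}{4\mu}\Big\rfloor,\qquad
W=\Big\lceil\frac{\mu S}{n}\Big\rceil .
\end{gather*}
We assume that a polynomial $P$ witnesses $D(t,k)\le D$ and derive a
contradiction. Take $R,u,\nu,\xi$ from Lemma~\ref{lem:weights}. If $n_0$ is large
enough, the parameters have the following properties.
\begin{itemize}
\item $24K^2\le24n^{0.44}\le\mu\le n$ and $5\mu(S-1)\ge t$.
\item $R/S\le t^{-1/2}$, because $R\le h\tau^{1/5}$ and $S\ge t^{2/3}/5$.
\item $D\le W/2$, because $D\le t^{1/3}\log^2t$ and $W\ge t/(5n)\ge t^{2/3}/5$.
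\item The support of $u$ lies in $[1,S]$. Indeed, it lies below
$12hn^2e^{6\Lambda}$, and $\mu h\le n\log\log t/25$ gives
\[
5\mu\cdot12hn^2e^{6\Lambda}\le3e^{6\Lambda}n^3\log\log t
\le\tau^3\log\log t=t .
\]
\end{itemize}

\medskip\noindent\emph{Step 1: Independent leads.}
Give $S$ votes to class $1$ and $S-x_j$ votes to class $j+1$ for $j=1,\dots,n$.
Call $x\in\mathbb Z^n$ \emph{admissible} if these numbers and the number $t'$ of
remaining votes are non-negative. Since $1+n+5\mu\le k$, there are $5\mu$
further classes. Give each of them $S-1$ slots, and put the remaining votes into
a uniformly random set of $t'$ of these $M\ge t$ slots. All other classes get
no votes. Any $s$ given slots are all filled with probability $(t')_s/(M)_s$.
Hence, on admissible points, the expectation of $P$ is a polynomial $p(x)$ of
degree at most $D$. It is positive if and only if all $x_j$ are positive.

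Let $I$ be a set of $\mu$ indices. Every $x\in\mathbb Z^n$ with $|x_j|\le S$ for
$j\in I$ and $0\le S-x_j<W$ for $j\notin I$ is admissible, because it uses at
most $S+2\mu S+\mu S\le t$ votes. In particular, $p\ne0$.

\medskip\noindent\emph{Step 2: Choosing the close classes.}
Write $p$ in the variables $y_j=x_j/S$ and scale it so that the largest absolute
value of a coefficient is $1$. Let this value be attained at the monomial
$y^\gamma$. Let $I$ consist of $\mu$ indices with the smallest exponents
$\gamma_j$. Then
\begin{equation}\label{eq:lowexp}
\sum_{j\in I}\gamma_j\le D\mu/n\le\eta\mu d .
\end{equation}
The coefficient of $\prod_{j\in I}y_j^{\gamma_j}$ in $p$ is a polynomial $f$ in
the other variables $y_j$, with $\|f\|\ge1$. We show that $f$ cannot be very
small on the whole grid $S-x_j\in\{0,\dots,W-1\}$, $j\notin I$.

Let $\phi_0,\phi_1,\dots$ be the orthonormal polynomials of the uniform
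distribution on $\{0,\dots,W-1\}$, the discrete Chebyshev polynomials. Their
zeros lie in $[0,W-1]$, and the leading coefficient of $\phi_i$ is
\[
\prod_{j=1}^i\Big(\frac{4(4j^2-1)}{j^2(W^2-j^2)}\Big)^{1/2},
\]
see \cite[Section 1.5]{Gau04}. For $i\le W/2$, this is at most $(5/W)^i$. Hence,
$\phi_i(S-Sy)$, as a polynomial in $y$, has norm at most
$(10S/W)^i\le(10n/\mu)^i$. Expand $f$ in products of these polynomials. There
are at most $2^{D+n}$ products of total degree at most $D$. By orthonormality,
every coefficient in the expansion is bounded by the maximum of $|f|$ on the
grid. So there is a grid point with $|f|\ge1/Z$, where
\[
Z=2^{D+n}(10n/\mu)^D\le(40n/\mu)^{\eta nd}\le t^{2\eta\mu d}.
\]
Here, we used $\eta d\ge1$ and $(n/\mu)\log(40n/\mu)\le2\log n$.

Fix the variables outside $I$ at this grid point and call the resulting
polynomial $q$. By Step 1, it satisfies the assumptions of
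Lemma~\ref{lem:growth} in the variables $x_j$, $j\in I$. Let
$F(z)=\sum_rF_rz^r$ be the polynomial from that lemma.

\medskip\noindent\emph{Step 3: $F$ is close to a polynomial of low degree.}
By \eqref{eq:lowexp}, some coefficient of $q$ in the variables $x_j$ has
absolute value at least $Z^{-1}S^{-\eta\mu d}$. Item 4 of
Lemma~\ref{lem:weights} therefore gives
\begin{equation}\label{eq:F0}
F(0)\ge e^{-13h\mu}\,t^{-3\eta\mu d}.
\end{equation}
In the variables $y_j$, the polynomial $q$ has norm at most $2^{D+n}\le Z$,
because the fixed $y_j$ lie in $[0,1]$. Since $|\xi|\le u$ and $0<x/S\le1$ on
the support of $u$, item 3 of Lemma~\ref{lem:weights} implies for all $i\ge0$
that
\[
|\ip{(x/S)^i}{u}|\le e^{O(d)},\qquad
|\ip{(x/S)^i}{\xi}|\le e^{O(d)}(R/S)^d\le e^{O(d)}t^{-d/2}.
\]
The coefficient $F_r$ collects the terms with $r$ factors $\xi$. Hence,
\[
\sum_{r>\mu/100}|F_r|\le Z\,2^\mu e^{O(\mu d)}\,t^{-\mu d/200}
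\le e^{O(\mu d)}\,t^{-8\eta\mu d}\le F(0),
\]
where the last step follows from \eqref{eq:F0} because $t$ is large. Let
$\tilde F$ be the part of $F$ of degree at most $\mu/100$. Then
$|F-\tilde F|\le F(0)$ on $[0,1]$.

\medskip\noindent\emph{Step 4: Contradiction.}
By Lemma~\ref{lem:growth}, $F$ is positive and increasing on $[0,1]$, and
$F(1)\ge e^{\mu/32}F(1/2)$. So $|\tilde F|\le2F(1/2)$ on $[0,1/2]$ and
$\tilde F(1)\ge(e^{\mu/32}-1)F(1/2)$. By the extremal property of Chebyshev
polynomials, a polynomial of degree $r$ that is bounded by $1$ on $[0,1/2]$ is
at most $(3+\sqrt8)^r\le6^r$ at $1$. Hence,
$e^{\mu/32}-1\le2\cdot6^{\mu/100}$, which is false for large $\mu$.

We conclude that $D(t,k)>\eta n\Lambda h=\Omega(n\log n\cdot\log(\tau/n))$.
\end{proof}

\propsize*
\begin{proof}
1. Write $\Delta=\Delta(t,k)$. For a class $y$, let $P_y$ be the polynomial from
Lemma~\ref{lem:upper} with the roles of $1$ and $y$ exchanged. Substitute for
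every $v_z$ the sum of the indicators of the at most $t\ell$ rules with
conclusion $z$, and expand. A product of rule indicators is the indicator of a
box. So $P_y$ becomes a sum of at most
$t^{O(\Delta)}(t\ell)^{O(\Delta)}=\ell^{O(\Delta)}$ box indicators with signs
$\pm1$, where repetitions are allowed.

For every summand, create a rule argument that is attacked by the attackers of
its factors. Let it support $A_y$ if the sign is positive and attack $A_y$
otherwise. Then $s_y=P_y(v)$. Hence, $A_y$ is accepted if $y$ wins and rejected
otherwise. The total size is $k\ell^{O(\Delta)}=\ell^{O(\Delta)}$.

2. Let $q=\min\{k,\lfloor\tau\rfloor\}$ and $b=\lfloor\ell/q\rfloor$, and
consider $\hard(t,q,b)$. Then
$\lambda=1+(b-1)/q\ge\ell/(2q^2)\ge\ell^{1/3}/2$. Suppose that a
decision-faithful graph has size $N<\lambda^{D(t,q)}$. By distinguishing the
cases $s_1>0$, $s_1=0$ and $s_1<0$, we see that
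\[
f=(2N+2)\,s_1+1-2\alpha_1
\]
is positive if and only if $A_1$ is accepted. After applying
Lemma~\ref{lem:restrict} to the boxes of the rule arguments, $\bar f$ is a
polynomial of degree less than $D(t,q)$ that is positive at $v\in V_{t,q}$ if and
only if class $1$ wins. This contradicts the definition of $D(t,q)$. Hence,
$N\ge\lambda^{D(t,q)}$. The claim follows from Proposition~\ref{prop:degree}
because $\Delta(t,q)=\Theta(\Delta(t,k))$.
\end{proof}

\end{document}
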